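# THE ASYMPTOTIC DIMENSION OF HILBERT GEOMETRY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** By a theorem of Lagarias, the trajectories underlying Karmarkar's linear programming algorithm are the straight lines of a Hilbert geometry. This paper determines the large-scale dimension of such geometries. For every bounded open convex set in $\mathbf R^n$, the Hilbert metric has asymptotic dimension and Assouad–Nagata dimension exactly $n$, with a constant depending only on $n$. This answers a question of Mineyama and Oguni, who settled the case $n=2$. The main step is a general theorem on spaces whose balls of each given radius can be contracted by uniformly Lipschitz homotopies. If such a space is a complete Finsler $n$-manifold, its asymptotic dimension is $n$ or $\infty$. If it only has vanishing $(n+1)$-dimensional Hausdorff measure, its asymptotic dimension is at most $n+1$ or is $\infty$. Consequently the fundamental group of a closed aspherical smooth $n$-manifold has asymptotic dimension $n$ or $\infty$, and the mapping class group of a closed orientable surface of genus $g\ge2$ has asymptotic dimension $4g-5$ or $4g-4$.

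## 1. INTRODUCTION

Let $\mathsf H$ be a set of $m$ linear inequalities in $\mathbf R^n$ whose feasible polytope $P_{\mathsf H}$ is bounded and has $0$ in its interior. Lagarias [La] showed that the projective Legendre transform $\psi_{\mathsf H}$ carries the trajectories of the infinitesimal form of Karmarkar's algorithm, the *$P$-trajectories*, to straight chords of the polar polytope $P_{\mathsf H}^\circ$. He pulled back the Hilbert metric of $P^\circ_{\mathsf H}$ to a metric $d_{\mathsf H}$, and proposed it as a projectively invariant measure of the progress of interior-point methods. An optimal solution is infinitely far away in this metric, so its large-scale geometry is what matters. One would like to know which features of that geometry depend only on $n$, and not on $m$ or the coefficients. Since polytopes approximate every convex body, this is a question about all Hilbert geometries.

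This paper treats the most basic such feature, the dimension. A metric space has *asymptotic dimension* at most $N$ if, for every $s>0$, its points can be colored with $N+1$ colors so that the monochromatic chains with steps at most $s$ have uniformly bounded diameter [G2]. It has *Assouad–Nagata dimension* at most $N$ if the bound can be taken proportional to $s$. Mineyama and Oguni [MO] proved that planar Hilbert geometries have asymptotic dimension $2$, and asked for the asymptotic dimension of a general Hilbert geometry. Our main result (Theorem 7.1) is that for every nonempty bounded open convex set $\Omega\subset\mathbf R^n$, with Hilbert metric $d_\Omega$,

$$\operatorname{asdim}(\Omega,d_\Omega)=\dim_{AN}(\Omega,d_\Omega)=n. \tag{1.1}$$

The constant of proportionality depends only on $n$. No regularity of the boundary is assumed.

Several special cases were known. The planar case of the Assouad–Nagata statement follows from Jørgensen and Lang [JL]. Homogeneous domains are covered by work on Lie groups [HP], and the asymptotic dimension of strictly convex domains with a compact quotient by work on hyperbolic groups [BL]. The Hilbert geometry of a polytope is bi-Lipschitz to Euclidean space [Be, V1], which gives (1.1) with a constant depending on the polytope. For $n\ge2$ these bi-Lipschitz constants are necessarily unbounded, as one sees by letting polytopes converge to a ball.

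The proof has two parts. The first uses a second-order version of Lagarias's centering construction to embed $\Omega$ in the symmetric space of positive definite quadratic forms. This shows that the dimension is finite, but the symmetric space has dimension $n(n+3)/2$.

The second part removes the excess dimensions one at a time, and makes no use of convexity. It applies to *Lipschitz contractible* spaces, those in which all balls of a given radius can be contracted by homotopies with a common Lipschitz constant (§2C). We prove in Theorem 6.1 that if such a space $X$ has *finite* asymptotic dimension, then

$$\operatorname{asdim}X= n\quad\text{if $X$ is a complete Finsler $n$-manifold}, \tag{1.2}$$

$$\operatorname{asdim}X\le n+1\quad\text{if } \mathcal H^{n+1}(X)=0, \tag{1.3}$$

where $\mathcal H^{n+1}$ is Hausdorff measure.

The idea is as follows. Removing a color amounts to extending a slowly varying map into a sphere. Dranishnikov [D] showed that such problems are governed by cohomology with bounded integer cochains. In our situation the obstruction has an integer primitive for reasons of topological dimension, but that primitive is unbounded. Integration of differential forms supplies a second primitive, which is bounded but real. We arrange that the two agree modulo $\mathbf Z$ on relative cycles, and then round. Rounding of real cochains is used in a similar way in quantitative homotopy theory [CDMW]. The closest precedent we know for (1.3) is Yamauchi's theorem [Ya] that a coarse disjoint union of graphs of large girth has asymptotic dimension at most $2$ or infinite.

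These results have several consequences. First, for every $s>0$ the interior of $P_{\mathsf H}$ can be cut into cells of $d_{\mathsf H}$-diameter at most $c_ns$ so that every set of diameter at most $s$ meets at most $n+1$ cells. Here $c_n$ is independent of the constraints. This is a statement about the metric, and we claim no running time bound from it.

Second, the fundamental group of a closed aspherical smooth $n$-manifold has asymptotic dimension $n$ or $\infty$. The value $\infty$ occurs, by a theorem of Sapir [S], so the finiteness hypothesis in (1.2) is necessary.

Third, the mapping class group of a closed orientable surface of genus $g\geq2$ has asymptotic dimension $4g-5$ or $4g-4$. Finiteness, which we use, is due to Bestvina, Bromberg and Fujiwara [BBF]. The best earlier upper bound known to us is quadratic in $g$ [BHS].

The paper is arranged as follows. §2 collects definitions and standard facts. §3 embeds Hilbert geometry in a symmetric space and contracts its balls. §4 proves an extension theorem for maps into spheres. §5 constructs nerves and bounds the volume of balls from below. §6 proves (1.2) and (1.3). §7 proves (1.1), and §8 gives the applications to groups.

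## 2. HILBERT GEOMETRY, DIMENSION, AND LIPSCHITZ CHAINS

This section fixes notation. Throughout, $n\ge1$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. The unit sphere $S^k\subset\mathbf R^{k+1}$ carries the Euclidean distance.

**A. Hilbert geometry.** Let $\Omega\subset\mathbf R^n$ be a bounded open convex set containing $0$, with polar body $\Omega^\circ$. Put

$$\mathcal C=\{\lambda(1,x):\lambda>0,\ x\in\Omega\},\qquad \mathcal C^*=\{\lambda(1,-a):\lambda>0,\ a\in\Omega^\circ\}.$$

We identify points of $\Omega$ with rays of $\mathcal C$. The Hilbert metric, the logarithm of the cross-ratio, is then

$$d_\Omega(x,y)=\log\max_{a\in\mathcal C^*}\frac{\langle a,y\rangle}{\langle a,x\rangle}-\log\min_{a\in\mathcal C^*}\frac{\langle a,y\rangle}{\langle a,x\rangle},\qquad x,y\in\mathcal C. \tag{2.1}$$

For $x\in\mathcal C$ the section $\mathcal C_x^*=\{a\in\mathcal C^*:\langle a,x\rangle=1\}$ is a compact convex set of dimension $n$.

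A *Finsler manifold* here means a connected smooth manifold without boundary, with a continuous family of norms on its tangent spaces and the resulting length metric. On a Finsler $n$-manifold, $\mathcal H^n$ has a continuous positive density and $\mathcal H^k$ vanishes for $k>n$. If the manifold is complete, its closed balls are compact. The space $(\Omega,d_\Omega)$ is a complete Finsler $n$-manifold.

**B. Control functions.** Two points of a set $Y$ in a metric space $X$ lie in the same *$s$-component* of $Y$ if they are joined by a finite sequence in $Y$ with consecutive distances at most $s$. A function $D\colon(0,\infty)\to(0,\infty)$ is an *$N$-dimensional control function* for $X$ if for every $s>0$ there is a decomposition

$$X=X_0\cup\dots\cup X_N \tag{2.2}$$

in which every $s$-component of every $X_i$ has diameter at most $D(s)$. We call (2.2) a *coloring at scale $s$*.

The least $N$ for which a control function exists is $\operatorname{asdim}X$. The least $N$ for which one of the form $D(s)=cs$ exists is $\dim_{AN}X$. Thus $\operatorname{asdim}X\le\dim_{AN}X$. See [BD, BDLM, LS] for equivalent definitions.

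**C. Lipschitz contractible spaces.** We call $X$ *Lipschitz contractible* if there is a function $\Lambda\colon(0,\infty)\to[1,\infty)$ with the following property. For all $x\in X$ and $r>0$ there is a map $h\colon\bar B(x,r)\times[0,1]\to X$ such that $h(\cdot,0)$ is the inclusion, $h(\cdot,1)$ is constant, and

$$d(h(y,t),h(y',t'))\le\Lambda(r)\bigl(d(y,y')+r|t-t'|\bigr). \tag{2.3}$$

Such a space is simply connected, so it is orientable if it is a manifold.

**D. Complexes and chains.** Simplicial complexes carry the $\ell^1$ metric on barycentric coordinates, and need not be locally finite. The *carrier* of a point is the smallest closed simplex containing it. The standard $\ell$-simplex is $\Delta^\ell$.

**Lemma 2.1.** *Let $G$ be a map from a complex $K$ to a metric space which is $A$-Lipschitz on each simplex, where $A\ge1$. Then $G$ is continuous. If the target is $S^k$, then $G$ is $2A$-Lipschitz. If $K=\partial\Delta^\ell$ with $\ell\ge2$, then $G$ is $3A$-Lipschitz.*

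*Proof.* If $\|a-b\|_1<2$, normalize the coordinatewise minimum of $a$ and $b$ to have sum $1$. The resulting point lies in both carriers and is within $\|a-b\|_1$ of each of $a,b$. Hence $d(Ga,Gb)\le2A\|a-b\|_1$. If $\|a-b\|_1=2$, use that $S^k$ has diameter $2$, or join $a$ to $b$ in $\partial\Delta^\ell$ by three segments through two vertices. $\square$

Smooth forms can be integrated over Lipschitz singular chains, and Stokes' theorem holds. We also use two standard facts [F] about a smooth $k$-form $\omega$ on an oriented Finsler $k$-manifold.

(1) If $f$ is an $A$-Lipschitz $k$-simplex and $|\omega|\le w\,d\mathcal H^k$, then $|\int f^*\omega|\le wA^k\mathcal H^k(\Delta^k)$. The integral vanishes if the image of $f$ has measure zero.

(2) A Lipschitz $k$-chain $z$ with integer coefficients has an integer degree $\deg(z,y)$ at each point $y$ off the image of $\partial z$. The degree is locally constant, vanishes off the image of $z$, and satisfies $\int_z\omega=\int\deg(z,\cdot)\,\omega$.

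## 3. PROJECTIVE CENTERING AND THE SPACE OF QUADRATIC FORMS

When $\Omega=\operatorname{Int}(P_{\mathsf H})$, the $m$ constraints can be scaled to lie in $\mathcal C_x^*$. Their mean is $\psi_{\mathsf H}(x)$ in homogeneous coordinates [La, (4.10)]. To get estimates free of $m$ we average over all of $\mathcal C^*_x$, and we take second moments instead of first moments. With $e=(1,0)\in\mathcal C$, define

$$Q_x(v)=\int_{\mathcal C^*_e}\frac{\langle a,v\rangle^2}{\langle a,x\rangle^{n+3}}\,da,\qquad v\in\mathbf R^{n+1}. \tag{3.1}$$

Up to a constant factor this is the Hessian of the Koszul–Vinberg characteristic function of the cone [Vi].

Let $\mathcal P$ be the space of positive definite quadratic forms on $\mathbf R^{n+1}$ modulo scalars, with the metric

$$d_{\mathcal P}(Q,Q')=\log\max_{v\ne0}\frac{Q'(v)}{Q(v)}-\log\min_{v\ne0}\frac{Q'(v)}{Q(v)}.$$

Comparisons at large distance between Hilbert metrics and this space are familiar; see for instance [DGK]. We need one valid at all distances.

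**Theorem 3.1.** *There is $b_n>0$, depending only on $n$, such that for all $x,y\in\mathcal C$,*

$$b_n\,d_\Omega(x,y)\le d_{\mathcal P}(Q_x,Q_y)\le(n+3)\,d_\Omega(x,y).$$

*Proof.* The upper bound is immediate from (2.1) and (3.1).

Let $E$ denote the average over $\mathcal C^*_x$ for the uniform measure. The projective map $a\mapsto a/\langle a,x\rangle$ from $\mathcal C_e^*$ to $\mathcal C_x^*$ has Jacobian proportional to $\langle a,x\rangle^{-n-1}$. Hence, with $t=\langle a,y\rangle$,

$$Q_y(v)=Q_x(x)\,E[\langle a,v\rangle^2t^{-n-3}],\qquad Q_x(v)=Q_x(x)\,E[\langle a,v\rangle^2]. \tag{3.2}$$

Let $d=d_\Omega(x,y)>0$, and scale $y$ so that $t$ has range $[1,e^d]$ on $\mathcal C_x^*$. Put $u=(t-1)/(e^d-1)$. Each of the sets $\{u\le\frac14\}$ and $\{u\ge\frac34\}$ contains a homothetic copy of $\mathcal C^*_x$ of ratio $\frac14$, and so has probability at least $4^{-n}$.

It follows that $Q_x(y)/Q_x(x)=E[t^2]\ge4^{-n}(\frac34e^d)^2$. Exchanging the roles of $x$ and $y$ gives $Q_y(x)/Q_y(y)\ge4^{-n}(\frac34)^2$. Multiplying, we obtain

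$$\exp d_{\mathcal P}(Q_x,Q_y)\ge16^{-n-1}e^{2d}. \tag{3.3}$$

For small $d$ take $v=(e^dx-y)/(e^d-1)$, so that $\langle a,v\rangle=1-u$. The functions $p=(1-u)^2$ and $w=t^{-n-3}$ both decrease with $u$ and take values in $[0,1]$. Write their covariance as $\frac12E[(p-p')(w-w')]$, where primes denote an independent sample. The integrand is nonnegative, so

$$\operatorname{Cov}(p,w)\ge\tfrac12\,16^{-n}\bigl(w|_{u=1/4}-w|_{u=3/4}\bigr)\ge16^{-n}e^{-(n+4)d}\,d.$$

Comparing the values of $Q_y/Q_x$ at $v$ and at $x$ by means of (3.2) gives

$$\exp d_{\mathcal P}(Q_x,Q_y)\ge\frac{E[pw]}{E[p]E[w]}\ge1+16^{-n}e^{-(n+4)d}\,d. \tag{3.4}$$

Use (3.3) when $d\ge(n+1)\log16$, and (3.4) otherwise. $\square$

**Corollary 3.2.** *There are $N$ and $c$, depending only on $n$, such that $cs$ is an $N$-dimensional control function for $(\Omega,d_\Omega)$.*

*Proof.* Represent points of $\mathcal P$ by forms of determinant one, and let $\ell_i$ be the logarithms of the eigenvalues of $Q'$ relative to $Q$. Then $\sum\ell_i=0$ and $d_{\mathcal P}=\max\ell_i-\min\ell_i$. This is comparable to $(\sum\ell_i^2)^{1/2}$, the Riemannian distance of $SL(n+1,\mathbf R)/SO(n+1)$. Lang and Schlichenmaier [LS] proved that every homogeneous Hadamard manifold has finite Assouad–Nagata dimension. Pull back the colorings of $\mathcal P$ using Theorem 3.1. $\square$

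**Theorem 3.3.** *The space $(\Omega,d_\Omega)$ is Lipschitz contractible with $\Lambda\equiv1$.*

*Proof.* Fix $x\in\mathcal C$ and $r>0$. Let $M(y)=\max\{\langle a,y\rangle:a\in\mathcal C_x^*\}$ and put

$$h_\tau(y)=y+\tau M(y)x,\qquad 0\le\tau<\infty.$$

If $\langle a,y'\rangle/\langle a,y\rangle$ lies in a given interval for all $a\in\mathcal C^*$, then so does $M(y')/M(y)$, and hence so does $\langle a,h_\tau(y')\rangle/\langle a,h_\tau(y)\rangle$. Thus $h_\tau$ is $1$-Lipschitz.

Let $d_\Omega(x,y)\le r$, and scale $y$ so that $M(y)=1$. Then $e^{-r}\le\langle a,y\rangle\le1$ on $\mathcal C_x^*$. For $\tau<\tau'$, formula (2.1) gives

$$d_\Omega(h_\tau(y),h_{\tau'}(y))\le\vartheta(\tau)-\vartheta(\tau'),\qquad \vartheta(\tau)=\log\frac{1+\tau}{e^{-r}+\tau}.$$

The function $\vartheta$ decreases from $r$ to $0$, and the ray of $h_\tau(y)$ tends to that of $x$ as $\tau\to\infty$. Reparametrizing by $\vartheta(\tau)=(1-t)r$ gives (2.3). $\square$

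## 4. LIPSCHITZ EXTENSION OF MAPS INTO SPHERES

This section gives a condition under which an extension into a sphere can be replaced by one with a bounded Lipschitz constant. The bound does not depend on the size of the complex or on the number of simplices at a vertex.

Let $\alpha$ be the volume form of $S^k$, normalized to have integral $1$. Suppose $F$ maps the $k$-skeleton of a complex to $S^k$ and is Lipschitz on each simplex. Its *volume cochain* is the real $k$-cochain $v_F(\sigma)=\int_\sigma F^*\alpha$. For a $(k+1)$-simplex $\tau$ we have

$$\delta v_F(\tau)=\deg(F|\partial\tau). \tag{4.1}$$

A *relative cycle* of a pair $(K,L)$ is a finite simplicial chain with integer coefficients whose boundary lies in $L$.

**Theorem 4.1.** *For every $k\ge1$ and $A\ge1$ there is $A'$ with the following property. Let $K$ be a complex of dimension at most $k+1$, and $L$ a subcomplex. Let $F\colon K\to S^k$ be Lipschitz on each simplex, with constant at most $A$ on the simplices of $L$. Suppose there is a real $k$-cocycle $\lambda$ on $K$ such that*

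(i) *$|\lambda(\sigma)|\le A$ for every $k$-simplex $\sigma$;*

(ii) *$\lambda=v_F$ on the $k$-simplices of $L$;*

(iii) *$v_F-\lambda$ takes integer values on all relative $k$-cycles of $(K,L)$.*

*Then $F|L$ extends to a map $G\colon K\to S^k$ which is $A'$-Lipschitz on every simplex.*

We need the corresponding fact for one simplex.

**Lemma 4.2.** *Every null-homotopic $A$-Lipschitz map $f\colon\partial\Delta^\ell\to S^k$ extends to $\Delta^\ell$ with a Lipschitz constant depending only on $k,\ell,A$.*

*Proof.* By the Arzelà–Ascoli theorem these maps have a finite $\frac14$-net in the uniform metric. Extend each member of the net continuously and approximate. This gives finitely many smooth maps $f_i\colon\Delta^\ell\to S^k$ such that every $f$ is within $\frac12$ of some $f_i$ on the boundary. Extend $f-f_i$ to $\Delta^\ell$ linearly along segments from the barycenter, with value $0$ at the barycenter. Add $f_i$ and normalize to unit length. Before normalization the sum has length at least $\frac12$, so the Lipschitz constant is bounded as claimed. $\square$

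*Proof of Theorem 4.1.* In this proof "bounded" means bounded in terms of $k$ and $A$.

Every map $\partial\Delta^\ell\to S^k$ with $\ell\le k$ is null-homotopic. By Lemmas 2.1 and 4.2 we can therefore extend $F|L$, one skeleton at a time, to a map $G_0\colon L\cup K^{(k)}\to S^k$ with bounded Lipschitz constant on each simplex. Put

$$\beta=v_{G_0}-\lambda.$$

This cochain is bounded by (i), and vanishes on $L$ by (ii). If $z$ is a relative $k$-cycle, then $(G_0)_*z-F_*z$ is an integral cycle in $S^k$, because $G_0=F$ on $L$. So $(v_{G_0}-v_F)(z)$ is an integer, and by (iii) so is $\beta(z)$.

Thus $\beta$ defines a homomorphism $C_k(K,L;\mathbf Z)\to\mathbf R/\mathbf Z$ which vanishes on the kernel of the boundary map. It induces a homomorphism on the image of the boundary map. Since $\mathbf R/\mathbf Z$ is divisible, this extends to all of $C_{k-1}(K,L;\mathbf Z)$. Lift its value on each simplex to $[-\frac12,\frac12]$. We obtain a real $(k-1)$-cochain $a$, vanishing on $L$, such that

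$$\gamma=\beta-\delta a$$

has integer values. The cochain $\gamma$ vanishes on $L$. It is bounded, since $|\delta a|\le(k+1)/2$.

Now change $G_0$ inside each $k$-simplex $\sigma$ not in $L$. First precompose with a fixed Lipschitz self-map of $\sigma$ which is the identity on $\partial\sigma$ and collapses a small ball to its center. This does not change $v_{G_0}(\sigma)$. Then replace the constant map on the ball by a map of degree $-\gamma(\sigma)$ with the same boundary value. Up to rotations of $S^k$, finitely many Lipschitz models suffice for this step. The resulting map $G_1$ has bounded Lipschitz constant on each simplex, and

$$v_{G_1}=v_{G_0}-\gamma=\lambda+\delta a.$$

This is a cocycle. By (4.1), $G_1$ has degree zero on the boundary of every $(k+1)$-simplex, so it is null-homotopic there by Hopf's theorem. Lemma 4.2 extends it over the $(k+1)$-simplices not in $L$. $\square$

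## 5. NERVES AND THE VOLUME OF BALLS

In this section $X$ is a Lipschitz contractible space, with function $\Lambda$, which has an $N$-dimensional control function $D$. We treat the two notions of dimension together by means of a convention. A positive function of $s$ is *controlled* if it depends only on $n,N,D,\Lambda$, and is a constant multiple of $s$ whenever $D$ is linear and $\Lambda$ is constant. Sums, maxima and compositions of controlled functions are controlled.

The first lemma is the usual nerve construction; compare [LS].

**Lemma 5.1.** *There is a controlled function $r=r(s)\ge s$ with the following property. For each $s>0$ there are a complex $K$ of dimension at most $N$ and maps $p\colon X\to K$ and $j\colon K\to X$ such that*

(i) *$p$ is $4(N+1)/s$-Lipschitz;*

(ii) *$j$ is $r$-Lipschitz on each simplex;*

(iii) *for every $x\in X$, the map $j$ sends the carrier of $p(x)$ into $\bar B(x,r)$.*

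*If closed balls of $X$ are compact, then $p$ maps each bounded set into a finite subcomplex.*

*Proof.* Take a coloring at scale $2s$. The vertices of $K$ are the $2s$-components $U$ of the sets $X_i$, each labelled by its color. Put $\varphi_U(x)=\max(0,1-d(x,U)/s)$. At each point at most one $\varphi_U$ of each color is positive, and $\sum_U\varphi_U\ge1$. A set of vertices spans a simplex if the corresponding functions are all positive at some point. Let $p=(\varphi_U/\sum_V\varphi_V)_U$. The vector $(\varphi_U)_U$ is $2(N+1)/s$-Lipschitz in $\ell^1$, and normalization at most doubles the constant. This proves (i). The last assertion holds because components of one color are $2s$-separated.

Send each vertex $U$ to a point $j(U)\in U$. Adjacent vertices go to points at distance at most $2D(2s)+2s$. We extend over the skeleta in turn. A $\rho$-Lipschitz map $f\colon\partial\Delta^\ell\to X$ has its image in a closed ball of radius $2\rho$. Let $h$ contract this ball, and let $b$ be the barycenter of $\Delta^\ell$. The formula

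$$b+t(z-b)\longmapsto h\bigl(f(z),\min(1,2-2t)\bigr),\qquad z\in\partial\Delta^\ell,\quad 0\le t\le1,$$

extends $f$ with Lipschitz constant at most $C_\ell\Lambda(2\rho)\rho$, where $C_\ell$ depends only on $\ell$. With Lemma 2.1 this gives (ii) after $N$ steps, for a controlled constant $r_0$.

If $U$ is a vertex of the carrier of $p(x)$, then $d(x,j(U))\le s+D(2s)$. So (ii) and (iii) both hold with $r=2r_0+s+D(2s)$. $\square$

The next lemma is a volume estimate of a kind that goes back to Gromov [G1]. For Hilbert geometries a bound of this form is due to Vernicos [V2].

**Lemma 5.2.** *Suppose in addition that $X$ is a complete Finsler $n$-manifold. Then $N\ge n$. Moreover there are a controlled function $R(s)$ and a constant $\kappa=\kappa(n,N)>0$ such that*

$$\mathcal H^n(B(x,R(s)))\ge\kappa s^n\qquad\text{for all }x\in X,\ s>0. \tag{5.1}$$

*Proof.* Take $K,p,j,r$ from Lemma 5.1. For a radius $R$ to be fixed below, let $Y$ be a compact polyhedron with $\bar B(x,R/2)\subset Y\subset B(x,R)$. We claim that for a suitable controlled $R$ there is no continuous map $p'\colon Y\to K^{(n-1)}$ sending each $y$ into the carrier of $p(y)$.

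Given such a map, $f=jp'$ moves points by at most $r$. Subdivide $Y$ so that its simplices have diameter at most $r$. By (2.3), a continuous map on the boundary of a cell, with image of diameter at most $\rho$, extends over the cell with image of diameter at most $3\rho\Lambda(\rho)$. Apply this to the cells $\sigma\times[0,1]$ in order of dimension. We get a homotopy from the inclusion of $Y$ to $f$ which moves points by at most a controlled amount $r_1$, independent of $R$.

Take $R=4r_1$. The frontier of $Y$ avoids $B(x,r_1)$ throughout the homotopy. So $f$ has degree one over this ball, and $f(Y)$ contains it. But $f(Y)$ lies in finitely many Lipschitz simplices of dimension at most $n-1$, and so has measure zero. This proves the claim. In particular $N\ge n$, since otherwise we could take $p'=p$.

For (5.1) we use the projection method of Federer and Fleming [FF]. The compact set $Z=p(Y)$ satisfies

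$$\mathcal H^n(Z)\le(4(N+1)/s)^n\,\mathcal H^n(B(x,R)). \tag{5.2}$$

Let $\sigma$ be a simplex of top dimension $\ell>n$, and let $q$ range over the concentric simplex of half the size. Radial projection from $q$ onto $\partial\sigma$ has local Lipschitz constant $O(|y-q|^{-1})$ at $y$. Since $\ell>n$, the average of $|y-q|^{-n}$ over $q$ is bounded. Hence for some $q\notin Z$ the projection multiplies the measure of $Z\cap\operatorname{Int}\sigma$ by at most a constant.

Do this in all simplices of dimension $N,N-1,\dots,n+1$ in turn. This maps $Z$ continuously into $K^{(n)}$, and multiplies its measure by at most a constant depending on $n$ and $N$. If the image had smaller measure than one $n$-simplex, it would omit an interior point of every $n$-simplex. One more projection would then produce a map $p'$, contrary to the claim. So $\mathcal H^n(Z)$ is bounded below in terms of $n$ and $N$, and (5.2) gives (5.1). $\square$

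## 6. REDUCTION OF DIMENSION

This section shows that a Lipschitz contractible space cannot have a finite asymptotic dimension much larger than its local dimension.

**Theorem 6.1.** *Let $X$ be a Lipschitz contractible metric space of finite asymptotic dimension.*

(i) *If $\mathcal H^{n+1}(X)=0$, then $\operatorname{asdim}X\le n+1$.*

(ii) *If $X$ is a complete Finsler $n$-manifold, then $\operatorname{asdim}X=n$.*

*If $\Lambda$ is constant and $X$ has an $N$-dimensional control function $cs$, then the same conclusions hold for $\dim_{AN}X$, with a control function $c's$ in which $c'$ depends only on $n,N,c,\Lambda$.*

The theorem rests on the following lemma, which says that the zeros of a slowly varying map can be removed without making it vary quickly.

**Lemma 6.2.** *Let $k\ge1$, $N=k+1$ and $\varepsilon=\frac13(N+1)^{-3/2}$. Let $X$ be a Lipschitz contractible space with an $N$-dimensional control function. Suppose that either*

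(a) *$\mathcal H^k(X)=0$, or*

(b) *$X$ is a complete Finsler $k$-manifold.*

*Then there are a constant $A\geq1$, depending only on $k$, and a controlled function $T(s)\ge s$ with the following property. For every $1/T(s)$-Lipschitz map $g\colon X\to\mathbf R^{k+1}$ there is an $A/s$-Lipschitz map $u\colon X\to S^k$ such that*

$$\Bigl|u(x)-\frac{g(x)}{|g(x)|}\Bigr|\le\varepsilon\qquad\text{whenever }|g(x)|\ge1. \tag{6.1}$$

We first deduce the theorem from the lemma.

*Proof of Theorem 6.1.* We show that under the hypotheses of Lemma 6.2 the space $X$ has an $(N-1)$-dimensional control function which is controlled. Repeated use of case (a) then lowers $N$ to $n+1$, which proves (i). For a manifold, one use of case (b) lowers it to $n$, and Lemma 5.2 gives the opposite inequality. The last assertion of the theorem follows from the meaning of "controlled."

Given $s$, put $\rho=2\sqrt{N+1}\,T(s)$ and take a coloring $X_0,\dots,X_N$ at scale $3\rho$. Define $\varphi\colon X\to\mathbf R^{N+1}$ by

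$$\varphi_i(x)=\max(0,1-d(x,X_i)/\rho).$$

Let $\Pi$ be the orthogonal projection onto the hyperplane of vectors with coordinate sum zero. We identify this hyperplane with $\mathbf R^{k+1}$, but keep its $N+1$ coordinates. The map $g=2\Pi\varphi$ is $1/T(s)$-Lipschitz. Let $u$ be given by Lemma 6.2.

Suppose $\varphi_i(x)=0$. Some other coordinate of $\varphi(x)$ equals $1$, so

$$\sqrt2\le|g(x)|\le2\sqrt{N+1},\qquad g_i(x)\le-\frac2{N+1}.$$

Hence $g_i(x)/|g(x)|\le-3\varepsilon$, and (6.1) gives $u_i(x)\le-2\varepsilon$. In other words,

$$u_i(x)>-2\varepsilon\quad\Longrightarrow\quad d(x,X_i)<\rho. \tag{6.2}$$

The sphere $S^k$ is a union of $k+1$ sets $V_0,\dots,V_k$, each a finite disjoint union of closed pieces of diameter at most $\varepsilon$. To see this, take a fine triangulation, and let $V_l$ consist of the closed stars, in the second barycentric subdivision, of the barycenters of the $l$-simplices. Choose $\eta\in(0,1)$ smaller than the distance between any two pieces of the same $V_l$. Put

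$$X'_l=u^{-1}(V_l),\qquad s'=\eta s/A.$$

An $s'$-component $Y$ of $X'_l$ is mapped by $u$ into a single piece. Any point of this piece has a nonnegative coordinate, say the $i$th, so $u_i\ge-\varepsilon$ on $Y$. By (6.2), each point of $Y$ is within $\rho$ of a point of $X_i$. Since $s'\le\rho$, these points all lie in one $3\rho$-component of $X_i$. Therefore

$$\operatorname{diam}Y\le D(3\rho)+2\rho.$$

As $s'$ is a fixed multiple of $s$, this is the required control function of dimension $k=N-1$. $\square$

*Proof of Lemma 6.2.* Take $K,p,j$ and $r=r(s)$ from Lemma 5.1, so that $\dim K\le k+1$. In case (a) put $T=8r/\varepsilon$. In case (b) let $R=R(r)$ be given by Lemma 5.2, so that every ball of radius $R$ has volume at least $\kappa r^k$, and put $T=\max(8r/\varepsilon,8R)$.

There is a $2/T$-Lipschitz map $f\colon X\to\mathbf R^{k+1}\setminus\{0\}$ with $|f-g|\le\varepsilon/4$, which is smooth in case (b). Indeed, in case (b) we first smooth $g$ by mollifying in small charts and using a partition of unity. In both cases $\mathcal H^{k+1}(X)=0$, so the image has measure zero, and an arbitrarily small translation makes it omit $0$.

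Define

$$F=\frac{f\circ j}{|f\circ j|}\colon K\to S^k,$$

and let $L$ consist of the closed simplices on which $|f\circ j|\ge\frac12$. We use the inequality

$$\Bigl|\frac y{|y|}-\frac z{|z|}\Bigr|\le\frac{2|y-z|}{|y|}. \tag{6.3}$$

The map $f\circ j$ is $\frac14$-Lipschitz on each simplex, and by compactness it is bounded away from $0$ there. So $F$ is Lipschitz on each simplex, and is $1$-Lipschitz on the simplices of $L$. We now construct a cocycle $\lambda$ satisfying the hypotheses of Theorem 4.1, with a bound depending only on $k$.

*Case (a).* For every $k$-simplex $\sigma$, the set $F(\sigma)$ is a Lipschitz image of the $\mathcal H^k$-null set $j(\sigma)$. Hence $v_F=0$, and we take $\lambda=0$.

*Case (b).* Orient $X$. Let $\theta$ be the pullback of $\alpha$ to $\mathbf R^{k+1}\setminus\{0\}$ under radial projection. Fix a smooth function $\chi$ which vanishes near $0$ and equals $1$ where $|y|\ge\frac14$. Then $\chi\theta$ is a bounded smooth form on $\mathbf R^{k+1}$. The smooth $k$-form

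$$\omega=f^*\bigl((1-\chi)\theta\bigr)$$

on $X$ vanishes outside $Z=\{|f|<\frac14\}$.

Let $W$ be the union of the balls $B(z,R)$ for $z\in Z$. On $W$ we have $|f|<\frac14+2R/T\le\frac12$, so

$$j(L)\cap W=\varnothing. \tag{6.4}$$

Balls are connected, so each connected component $W_i$ of $W$ contains a ball of radius $R$. For each bounded component let $t_i\in[0,1)$ be the fractional part of $\int_{W_i}\omega$. Choose a smooth $k$-form $\mu_i$, compactly supported in such a ball, with

$$\int\mu_i=t_i,\qquad |\mu_i|\le\frac2{\kappa r^k}\,d\mathcal H^k.$$

These balls are disjoint and have volume at least $\kappa r^k$, so the sum $\mu=\sum\mu_i$ is locally finite. Put

$$\lambda(\sigma)=\int_\sigma j^*\bigl(f^*(\chi\theta)+\mu\bigr).$$

Every $k$-form on $X$ is closed, so $\lambda$ is a cocycle by Stokes' theorem. The first term is bounded because $f\circ j$ is $\frac14$-Lipschitz on $\sigma$. The second is at most $2\kappa^{-1}\mathcal H^k(\Delta^k)$ in absolute value, by §2D(1), because $j$ is $r$-Lipschitz on $\sigma$. This gives hypothesis (i). Next,

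$$(v_F-\lambda)(\sigma)=\int_\sigma j^*(\omega-\mu).$$

The form $\omega-\mu$ vanishes outside $W$, so (6.4) gives hypothesis (ii).

Finally let $z$ be a relative $k$-cycle. By (6.4) the boundary of $j_*z$ avoids $W$, so $j_*z$ has a constant integer degree $e_i$ on each $W_i$. If $e_i\ne0$, then $W_i$ lies in the compact image of $j_*z$. This happens for only finitely many components, all of them bounded. By §2D(2),

$$(v_F-\lambda)(z)=\sum_{e_i\ne0}e_i\Bigl(\int_{W_i}\omega-t_i\Bigr)\in\mathbf Z.$$

This is hypothesis (iii), and completes case (b).

In both cases Theorem 4.1 gives a map $G\colon K\to S^k$ which equals $F$ on $L$, and whose Lipschitz constant on simplices depends only on $k$. Put $u=G\circ p$. By Lemmas 2.1 and 5.1(i), it is $A/s$-Lipschitz with $A$ depending only on $k$.

It remains to check (6.1). Let $|g(x)|\ge1$, and let $\sigma$ be the carrier of $p(x)$. By Lemma 5.1(iii), every $y\in j(\sigma)$ satisfies

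$$|f(y)-g(x)|\le2r/T+\varepsilon/4\le\varepsilon/2.$$

So $\sigma$ belongs to $L$, and $u(x)=f(y)/|f(y)|$ with $y=jp(x)$. Now (6.3) gives (6.1). $\square$

## 7. THE DIMENSION OF HILBERT GEOMETRY

We now combine §3 and §6.

**Theorem 7.1.** *For each $n\ge1$ there is a constant $c_n$ such that, for every nonempty bounded open convex set $\Omega\subset\mathbf R^n$, the function $c_ns$ is an $n$-dimensional control function for $(\Omega,d_\Omega)$. Moreover*

$$\operatorname{asdim}(\Omega,d_\Omega)=\dim_{AN}(\Omega,d_\Omega)=n.$$

*Proof.* Translate $\Omega$ to contain $0$. It is a complete Finsler $n$-manifold, and is Lipschitz contractible with $\Lambda\equiv1$ by Theorem 3.3. By Corollary 3.2 it has a linear control function whose dimension and constant depend only on $n$. Apply Theorem 6.1(ii). $\square$

For linear programs this takes the following form.

**Corollary 7.2.** *Let $\mathsf H$ be a finite set of linear inequalities in $\mathbf R^n$ such that $P_{\mathsf H}$ is bounded and $0\in\operatorname{Int}(P_{\mathsf H})$. For every $s>0$ there is a partition of $\operatorname{Int}(P_{\mathsf H})$ into cells of $d_{\mathsf H}$-diameter at most $c_ns$ such that each set of diameter at most $s$ meets at most $n+1$ cells. In particular this holds for each arc of a $P$-trajectory of $d_{\mathsf H}$-length at most $s$.*

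*Proof.* By [La, Theorem 3.2 and (7.3)], $\psi_{\mathsf H}$ is an isometry onto the Hilbert geometry of $\operatorname{Int}(P^\circ_{\mathsf H})$. Take a coloring at scale $s$ from Theorem 7.1, make the color classes disjoint, and use their $s$-components as cells. A set of diameter at most $s$ meets at most one cell of each color. $\square$

Lang and Schlichenmaier [LS] showed that if $\dim_{AN}(X,d)\le n$, then for all sufficiently small $\epsilon>0$ the space $(X,d^\epsilon)$ has a bi-Lipschitz embedding in a product of $n+1$ metric trees. By Theorem 7.1 this applies to every $n$-dimensional Hilbert geometry.

Two further consequences need only the finiteness in Corollary 3.2. Every such Hilbert geometry embeds coarsely in a Hilbert space, since trees do. This answers another question of [MO]. It also satisfies the coarse Baum–Connes conjecture, by Yu's theorem [Yu] for proper metric spaces of finite asymptotic dimension.

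## 8. ASPHERICAL MANIFOLDS AND MAPPING CLASS GROUPS

Theorem 6.1 also applies to universal covers. Asymptotic dimension is a quasi-isometry invariant. So the fundamental group of a closed manifold or finite complex has the same asymptotic dimension as the universal cover, and as any of its subgroups of finite index.

**Theorem 8.1.** *Let $\Gamma$ be a finitely generated group of finite asymptotic dimension.*

(i) *If $\Gamma$ is the fundamental group of a finite aspherical complex of dimension $n$, then $\operatorname{asdim}\Gamma\le n+1$.*

(ii) *If $\Gamma$ is the fundamental group of a closed aspherical smooth $n$-manifold, then $\operatorname{asdim}\Gamma=n$.*

*Proof.* In (i) we may take the complex to be simplicial, with a piecewise Euclidean length metric. In (ii) we choose a Riemannian metric. The universal cover $X$ is contractible, has compact closed balls, and satisfies $\mathcal H^{n+1}(X)=0$.

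For each $r$ there is a compact set containing a $\Gamma$-translate of every closed ball of radius $r$. This set can be contracted in $X$ by a piecewise linear, respectively smooth, homotopy. Such a homotopy is Lipschitz, and its translates give (2.3). So $X$ is Lipschitz contractible, and Theorem 6.1 applies. $\square$

**Corollary 8.2.** *The mapping class group $\mathrm{Mod}_g$ of a closed orientable surface of genus $g\ge2$ satisfies*

$$4g-5\le\operatorname{asdim}\mathrm{Mod}_g\le4g-4.$$

*Proof.* The asymptotic dimension is finite by [BBF]. There is a torsion-free subgroup $\Gamma$ of finite index with a finite classifying space [I], and its cohomological dimension is $4g-5$ by Harer [H]. Since $4g-5\ge3$, the Eilenberg–Ganea–Wall theorem [Br, VIII.7.1] gives a finite classifying space of dimension $4g-5$. Theorem 8.1(i) now gives the upper bound. The lower bound is the known inequality $\operatorname{cd}\Gamma\le\operatorname{asdim}\Gamma$ for groups with a finite classifying space [D]. $\square$

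We do not know whether the bound $n+1$ in Theorem 8.1(i) can always be replaced by $n$. For manifolds, and so for Hilbert geometries, the last dimension could be removed because a relative cycle of top dimension has a single degree on each component of $W$. This fails in a complex that branches.
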